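# Optimizing LLM Watermarks for All Quality Metrics at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for a large language model (LLM) that is optimal for one measure of text quality can be poor for another. Moreover, guarantees that hold on average over keys say little about the one key that is deployed. We measure the effect of a watermark by the largest divergence from the original model that is visible to an observer holding $s$ bits about the key. This covers fixed quality metrics as well as judges of bounded size trained on unlimited watermarked text. For the green-token count, we determine the resulting Pareto frontier of unbiased token-by-token watermarks, for every language model and every hashing rule, up to a constant factor and a squared logarithm in $s$. The frontier is an explicit function of the n-gram frequencies of unwatermarked text. It is attained by letting the watermark strength decay with the square root of frequency. The proof rests on a new strong data-processing inequality for adaptive algorithms, which stays effective when different texts share many hash contexts.

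## 1. Introduction

Watermarking is a standard way to make the output of an LLM recognizable. In the scheme of Kirchenbauer et al. (2023), a secret key and the last few tokens colour the vocabulary green and red. The generator favours green tokens and the detector counts them. The detector is cheap, and an edit disturbs only nearby colours. The central design question is how many additional green tokens can be obtained without harming the text.

Wouters (2024) called this the *test-text trade-off* and posed it as a multi-objective optimization problem. With log-perplexity as the measure of quality, he derived a Pareto optimal watermark, OPT. His analysis also exposes three obstacles to a general answer.

- **The metric matters.** OPT beats the original watermark in perplexity and loses to it in ROUGE.
- **The key is fixed.** Frequent token pairs keep their colour across all texts. This biases the green count and lowers n-gram diversity, even for a distortion-free watermark. He leaves open whether semantic diversity suffers too.
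- **The prefix moves.** Each watermarked token changes the distribution of all later ones. His derivation assumes that these changes average out.

We address the three together. Instead of choosing a metric, we let an observer store any $s$ bits about the deployed key and then examine a complete response. Those bits may select the least favourable of exponentially many metrics, or hold the weights of a trained classifier.

**Our contribution.** We solve the test-text trade-off for this criterion, with no assumption on the language model. Suppose the visible divergence is limited to $\varepsilon\le1$. Up to a constant factor, a squared logarithm in $s$, and a term of the order of the detector's noise, the largest expected number of additional green tokens is
$$
\sum_w\min\Big\{\varphi_w,\ \sqrt{\varepsilon\varphi_w/s}\Big\}.
$$
Here $\varphi_w$ is the frequency of the n-gram $w$, discounted where the model had little choice. Rare n-grams can thus carry a watermark of constant strength, while frequent ones must be marked more lightly. A simple watermark attains the bound with the usual detector.

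The main difficulty is that the key steers the text, and so decides which parts of the key are consulted next. We prove a general inequality that limits this effect. If a noisy adaptive algorithm reads each entry of a key with small probability, then its transcript is nearly independent of every short summary of that key. The number of entries read enters only logarithmically.

## 2. Watermarks and Their Observers

Let $\mathcal V$ be a finite vocabulary. A text $X$ consists of a prompt, drawn from an arbitrary law on a finite set, and tokens $V_1,\dots,V_T$. We write $V_{:t}$ for the prefix before position $t$, including the prompt, and $p_t(v)=\mathrm P[V_t=v\mid V_{:t}]$. The law $\mathrm P$ of unwatermarked text is arbitrary.

A hashing rule maps each prefix to a *context* $c_t=c(V_{:t})$ in a finite set $\mathcal C$. The last $h$ tokens are the usual choice, but any rule is allowed. A *gram* is a pair $w=(c,v)\in W=\mathcal C\times\mathcal V$. The key is idealized as a vector $\xi=(\xi_w)_{w\in W}$ of independent standard Gaussians. The colour of $w$ is $g_w=\mathbf 1\{\xi_w>z_\gamma\}$, where $z_\gamma$ is chosen so that each gram is green with probability $\gamma\in(0,1)$.

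Position $t$ is *fresh* if $c_t\notin\{c_1,\dots,c_{t-1}\}$. As in repeated-context masking (Hu et al., 2024; Dathathri et al., 2024), the detector counts fresh positions only:
$$
S=\sum_{t\text{ fresh}}\big(g_{(c_t,V_t)}-\gamma\big).
$$
For text that is independent of the key, the test $S\ge\lambda$ has false-positive rate at most $e^{-2\lambda^2/T}$.

A *watermark* is a rule for sampling the tokens given the prompt and the key, which are independent. We write $\tilde{\mathrm P}$ and $\tilde{\mathrm E}$ for the resulting joint law of key and text. Test quality is the expected green excess
$$
\Delta N_g=\tilde{\mathrm E}[S].
$$
A watermark is *unbiased* if $X$ has law $\mathrm P$ after averaging over the key. It is *causal* if the law of $V_t$, given the prefix and the key, uses only the key entries of the contexts $c_1,\dots,c_t$. Causal watermarks include all the shift functions of Wouters (2024), Gumbel-max sampling (Aaronson, 2022), tournaments, and rules that track the green count so far.

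### 2.1 The $s$-bit Divergence

An *$s$-bit observer* is a possibly randomized function $Z$ of the key with at most $2^s$ values. Given the key, it is independent of $X$. We measure the effect on the text by
$$
D_s=\sup_Z\ \tilde{\mathrm E}\Big[\mathrm{KL}\big(\tilde{\mathrm P}_{X\mid Z}\,\big\|\,\mathrm P\big)\Big]=D_0+\sup_Z I(Z;X). \tag{1}
$$
Logarithms are natural. The two ends of this scale are familiar: $D_0=0$ means that the watermark is unbiased, and $D_\infty$ is the expected divergence under a fixed key. The values in between have two operational meanings.

First, let $f_1,\dots,f_K$ be quality metrics or classifiers with values in $[0,1]$, where $K\le2^{s-1}$. Then
$$
\tilde{\mathrm E}\Big[\max_i\big|\tilde{\mathrm E}[f_i\mid\xi]-\mathrm E[f_i]\big|\Big]\le\sqrt{D_s/2}. \tag{2}
$$
To see this, let $Z$ record the maximizing index and its sign, and apply Pinsker's inequality. The metric in (2) may be selected with full knowledge of the key.

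Second, consider a monitor that reads $n$ responses, independent given the key, and keeps $s$ bits between responses. Its state is an $s$-bit observer. By the chain rule, each response adds at most $D_s$ to the divergence between the laws of that state with and without the watermark. Its advantage in noticing the watermark is therefore at most $\sqrt{nD_s/2}$.

## 3. Optimizing Watermarks against All Observers

The Pareto frontier of the test-text trade-off is
$$
\Delta^*(\varepsilon,s)=\sup\{\Delta N_g:\ \text{the watermark is causal and unbiased, and } D_s\le\varepsilon\}.
$$
It depends on the model through the *free frequencies*
$$
\varphi_{(c,v)}=\mathrm E\Big[\sum_{t\text{ fresh}}\mathbf 1\{c_t=c\}\,p_t(v)\big(1-p_t(v)\big)\Big]. \tag{3}
$$
Without the factor $1-p_t(v)$, this would be the probability $\pi_w$ that the detector scores the gram $w=(c,v)$. Both quantities refer to unwatermarked text only. Put $F=\sum_w\varphi_w\le T$ and
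$$
\Phi(\rho)=\sum_w\min\{\varphi_w,\ \rho\sqrt{\varphi_w}\},\qquad
\Psi(\varepsilon,s)=\Phi\big(\sqrt{\varepsilon/s}\big)+\min\{F,\sqrt{\varepsilon F}\}.
$$
Throughout, $a_\gamma=e^{-2z_\gamma^2/3}/9$.

**Theorem 1 (Pareto frontier).** *There is an absolute constant $c_0>0$ such that for every language model, hashing rule, integer $s\ge1$ and $\varepsilon>0$,*
$$
c_0\,a_\gamma\,\Psi(\varepsilon,sL^2)\ \le\ \Delta^*(\varepsilon,s)\ \le\ 2\,\Psi(\varepsilon,s),\qquad L=\log(e+Ts/\varepsilon).
$$

The second term of $\Psi$ is what remains against an observer who knows the whole key. For $\varepsilon\le1$ it is at most of the order of the null fluctuations of $S$. Any larger signal must come from the first term, which is attained as follows.

Fix $\rho>0$ and give each gram the strength
$$
\delta_w=\frac{\rho}{\sqrt{2\rho^2+2\varphi_w}}. \tag{4}
$$
For each response, the generator uses a private noisy copy of the key,
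$$
x_w=\delta_w\xi_w+\sqrt{1-\delta_w^2}\,\eta_w, \tag{5}
$$
where the $\eta_w$ are new independent standard Gaussians. At a fresh position it draws two independent candidates from $p_t$. If they agree, it outputs that token. Otherwise it outputs the candidate $v$ with the larger value of $x_{(c_t,v)}$. At other positions it samples from $p_t$.

We call this the ISF watermark, for *inverse square-root frequency*. It needs no additional model evaluations during generation, and the detector does not need the strengths. Appendix C.2 shows how to estimate them from a corpus.

**Theorem 2 (the ISF watermark).** *ISF is causal and unbiased, and $\Delta N_g\ge a_\gamma\Phi(\rho)$. For an absolute constant $C$ and all $s\ge1$ simultaneously,*
$$
D_s\le C\rho^2s\log^2(e+T/\rho^2). \tag{6}
$$
*Moreover, every real function $f$ of the text satisfies*
$$
\tilde{\mathrm E}\Big[\big(\tilde{\mathrm E}[f\mid\xi]-\mathrm E[f]\big)^2\Big]\le4\rho^2\,\mathrm{Var}_{\mathrm P}(f). \tag{7}
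$$

The upper bound of Theorem 1 is proved in Appendix A. Theorem 2 and the lower bound are proved in Appendix C.

### 3.1 Other Classes of Watermarks

The upper bound extends to biased watermarks, and to generators that look ahead or search over complete texts.

**Proposition 3.** *Suppose that $D_s\le\varepsilon$ for some $s\ge1$.*

*(i) Every causal watermark satisfies $\Delta N_g\le4\Phi(\sqrt{\varepsilon/s})+\sqrt{\varepsilon T}+2TD_0$.*

*(ii) Without causality, the same bound holds with $\pi_w$ in place of $\varphi_w$. For unbiased watermarks, so does the upper bound of Theorem 1.*

If no next-token probability exceeds $1-a$, then $\pi_w\le\varphi_w/a$. For such models, Theorem 1 describes the frontier of *all* unbiased generators, within a further factor $1/a$.

### 3.2 An Inequality for Adaptive Readers

The bounds (6) and (7) are instances of a statement that makes no reference to text. Let $W$ be any finite set, let $\xi$ be standard Gaussian on $\mathbb R^W$, and define $x$ by (5) for arbitrary strengths $\delta_w\in[0,1]$.

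A *reader* is a randomized algorithm that adaptively inspects at most $m\ge1$ distinct coordinates of $x$. Its transcript $\tau$ contains its own random choices and the coordinates and values inspected. Let $J$ be the inspected set. The *load* of the reader is
$$
\max_w\ \delta_w^2\Pr[w\in J],
$$
where the probability includes the average over $\xi$.

**Theorem 4 (strong data processing).** *Let a reader have load at most $\rho^2$ and strengths at most $\theta\in(0,1)$.*

*(a) Every square-integrable $f(\tau)$ satisfies*
$$
\mathrm{Var}\big(\mathbb E[f\mid\xi]\big)\le\frac{\rho^2}{(1-\theta^2)^2}\,\mathrm{Var}(f).
$$

*(b) Let $Z$ take at most $2^s$ values, with $s\ge1$, and be independent of $\tau$ given $\xi$. Then*
$$
I(Z;\tau)\le C_\theta\,\rho^2s\log^2(e+m/\rho^2),
$$
*where $C_\theta$ depends only on $\theta$.*

Part (a) is a Gaussian form of the revealment inequality of Schramm and Steif (2010). Part (b) is the main technical result. Its hypothesis concerns only key-averaged behaviour. For an unbiased watermark, that is the behaviour of the original model, which is why no assumption about the moving prefix is needed. The proof is in Appendix B, where we also show that at least one logarithmic factor is necessary.

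## 4. Consequences and Examples

### 4.1 Comparison with Existing Watermarks

Most watermarks, including OPT, apply one fixed rule to $p_t$ and the current key entries. Such a rule cannot tell a frequent context from a rare one, and the loss can be large.

Take uniform binary tokens and a fixed prompt. Let the context consist of $t$ and the last $h$ generated tokens, or all of them if there are fewer, with $1\le h\le T/2$. A fixed rule has the same expected excess at every position. An observer who stores the two colours of the first context gives, by Pinsker's inequality,
$$
\Delta N_g\le T\sqrt{D_2/2}.
$$
An excess of order $T$ thus forces $D_2$ to be of order one. For ISF with $\rho^2=2^{-h}$ we have $\Phi(\rho)\ge(T-h)/2$, so
$$
\Delta N_g\ge a_\gamma T/4\qquad\text{while}\qquad D_s=O\big(s\,2^{-h}(h+\log T)^2\big).
$$

For a general model, $\Phi$ is linked to n-gram novelty. Since $(1-\pi_w)^n\le e^{-n\varphi_w}\le\min\{1,(n\varphi_w)^{-1/2}\}$,
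$$
\Phi(n^{-1/2})\ge\sum_w\varphi_w(1-\pi_w)^n.
$$
The right side is the expected number of scored grams in a new text that were not scored in $n$ earlier texts, each weighted by $1-p_t(V_t)$. A model that keeps producing new n-grams can therefore be strongly watermarked at very small $\rho$.

### 4.2 Text Quality Metrics and Semantic Diversity

By (7), the deployed key moves the mean of any metric by at most $2\rho$ standard deviations, in root mean square over keys. This applies to perplexity, ROUGE, task accuracy and reward models alike, with no dependence on $T$. Equations (2) and (6) give simultaneous control of exponentially many bounded metrics.

For diversity, let $e$ be any embedding of texts in a Euclidean space. Let $X$ and $X'$ be generated independently under the same key. Applying (7) to each coordinate of $e$, together with the law of total variance, gives
$$
\tilde{\mathrm E}\,|e(X)-e(X')|^2\ \ge\ (1-4\rho^2)\,\mathrm E\,|e(X)-e(X')|^2 .
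$$
ISF thus preserves every such measure of semantic diversity at once. For diversity among responses to a single prompt, the frequencies (3) are computed for that prompt.

### 4.3 Power and Dependence

Wouters (2024) observed that the green count of watermarked text is not binomial. For ISF the dependence can be described exactly. Given the text, the colours at fresh positions are independent, with means
$$
\gamma+2\big(1-p_t(V_t)\big)\,\kappa\big(\delta_{(c_t,V_t)}\big), \tag{8}
$$
where $\kappa$ is defined in (17) below. Let $\bar S(X)$ be the sum of the second terms in (8). Hoeffding's inequality gives
$$
\tilde{\mathrm P}[S<\lambda]\le\mathrm P[\bar S(X)<2\lambda]+e^{-2\lambda^2/T},
$$
so power can be certified from unwatermarked text. Conversely, $\Phi$ limits the power itself and not only the mean.

**Proposition 5.** *For every causal watermark, $s\ge1$ and $\lambda>0$,*
$$
\tilde{\mathrm P}\big[|S|\ge\lambda\big]\le2D_s+\frac{6\,\Phi(s^{-1/2})+2\sqrt T}{\lambda}.
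$$

### 4.4 The Role of Noise

Theorem 4 also upgrades other watermarks. Take any unbiased sampler that consults the entries of the current context at fresh positions and samples from $p_t$ elsewhere. Feed it $x$ in place of $\xi$, with
$$
\delta_{(c,v)}=\min\{\theta,\ \rho/\sqrt{\pi_c}\},
$$
where $\pi_c$ is the probability that context $c$ occurs. The sampler stays unbiased. It is a reader of load at most $\rho^2$ with $m=T|\mathcal V|$, so both parts of Theorem 4 apply.

The condition $\theta<1$ cannot be dropped. Let the prompt $V_0$ and the tokens be independent and uniform on $N$ symbols, with $N$ even. Take $c_t=(t,V_{t-1})$ and $T=N^2$. Every context has probability $1/N$.

Under noiseless Gumbel-max sampling, two texts with the same key and independent prompts meet with probability $1/N$ per step and then agree forever. If $f$ is a balanced $\pm1$ function of $V_T$, it follows that
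$$
\tilde{\mathrm E}\big[\tilde{\mathrm E}[f\mid\xi]^2\big]=1-(1-1/N)^T\ge1-1/e .
$$
Storing the sign of $\tilde{\mathrm E}[f\mid\xi]$ gives $D_1\ge1/6$ by Pinsker's inequality.

With any fixed $\theta<1$, Theorem 4 gives $D_s=O(s\log^2N/N)$ instead. Two unwatermarked texts in this example share $N$ contexts on average, so the guarantee holds far beyond the birthday bound.

## 5. Related Work

A first line of work optimizes the sampler. Following Wouters (2024), Cai et al. (2024) measure distortion by KL divergence under a fixed green list, and Tsur et al. (2025) optimize unbiased couplings. Gloaguen et al. (2026) derive many known schemes from token-level constraints imposed either for each key or on average over keys. They name the restriction to single tokens as a limitation. Their two KL constraints are token-level analogues of $D_\infty$ and $D_0$. Theorem 1 treats complete texts and the whole range between these ends. The mutual information in (1) is a form of the bottleneck problem of Witsenhausen and Wyner (1975).

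A second line restores diversity under a fixed key. textGrain (Li et al., 2026) removes a prescribed fraction of each token's entropy. TextSeal2 (Sander et al., 2026) mixes the key with fresh Gaussian noise, a device it credits to AutoMark. ISF uses that same mixing, together with the two-candidate tournament of Dathathri et al. (2024). What is new in ISF is the choice (4) and the proof of its optimality.

A third line seeks cryptographic undetectability. Christ et al. (2024) use contexts with so much entropy that they essentially never recur, and detection then needs long unedited passages. Christ and Gunn (2024) use pseudorandom codes and a different detector. Their guarantees cover all efficient observers. Ours cover observers of bounded size, but apply to the ordinary count with any window.

Theorem 4 has precedents outside watermarking. That a non-adaptive random sample of a key inherits little of a short leak goes back to Nisan and Zuckerman (1996). For adaptive access, presampling (Unruh, 2007; Coretti et al., 2018) gives a distinguishing advantage of order $\sqrt{smr}$ when each entry is read with probability at most $r$. In the presence of noise, Theorem 4(b) replaces the factor $m$ by a squared logarithm.

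Lemma 6 below adapts the argument of Schramm and Steif (2010), which Gross (2022) extended to fractional queries. The merging example of Section 4.4 is in the spirit of Benjamini et al. (2005), and the streaming argument of Section 2.1 follows Jaeger and Tessaro (2019).

## 6. Conclusion and Discussion

The test-text trade-off can be solved without selecting a quality metric and without assumptions on the language model. The frontier is governed by the n-gram frequencies of the original model, and it is attained by marking rare n-grams more strongly than frequent ones.

The result has limits. We have not optimized constants or run experiments, and we do not know whether Theorem 1 needs a logarithm. The upper bounds concern the counting detector and do not constrain detectors that try many keys or decode a code. The guarantees refer to the prompt law used in (3), so they do not cover an attacker who chooses other prompts. Finally, when the key is expanded from a short seed by a pseudorandom function, the bounds on distinguishing advantage carry over only to efficient observers.

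A natural next step is the frontier of generators with lookahead on low-entropy text, where $\varphi_w$ and $\pi_w$ can be far apart.

## Impact Statement

This work is theoretical. It offers a way to bound the effect of a deployed watermark on users. It gives no guarantee against removal of the watermark by rewriting.

## A. Upper bounds on test quality

### A.1 Decomposition of the green excess

For $w=(c,v)$ define
$$
M_w=\sum_{t\text{ fresh}}\mathbf 1\{c_t=c\}\big(\mathbf 1\{V_t=v\}-p_t(v)\big).
$$
At most one term of this sum is nonzero. Hence
$$
|M_w|\le1,\qquad\sum_w|M_w|\le2T,\qquad\mathrm E[M_w^2]=\varphi_w,\qquad\mathrm E|M_w|=2\varphi_w. \tag{9}
$$
With $\Gamma_t=\sum_vp_t(v)g_{(c_t,v)}$, we have
$$
S=\sum_w(g_w-\gamma)M_w+S_0,\qquad S_0=\sum_{t\text{ fresh}}(\Gamma_t-\gamma). \tag{10}
$$

Under a causal watermark, the likelihood of $V_{:t}$ involves only the entries of $c_1,\dots,c_{t-1}$. Given that prefix and those entries, the entries of a fresh context $c_t$ are therefore still independent standard Gaussians. So $S_0$ is a sum of martingale differences, with $\tilde{\mathrm E}[S_0]=0$ and $\tilde{\mathrm E}[S_0^2]\le T/4$. Writing $Y_w=\tilde{\mathrm E}[g_w\mid X]-\gamma$, we obtain
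$$
\Delta N_g=\sum_w\tilde{\mathrm E}[M_wY_w]. \tag{11}
$$

Now assume $D_s\le\varepsilon$ and put $\rho=\sqrt{\varepsilon/s}$. Let $R$ consist of the $\min\{s,|W|\}$ grams with the largest $\tilde{\mathrm E}[Y_w^2]$, and let $Z=(g_w)_{w\in R}$. The colours are independent, so by Pinsker's inequality
$$
\varepsilon\ge I(Z;X)\ge\sum_{w\in R}I(g_w;X)\ge2\sum_{w\in R}\tilde{\mathrm E}[Y_w^2]. \tag{12}
$$
In particular, $\tilde{\mathrm E}[Y_w^2]\le\rho^2/2$ for every $w\notin R$.

### A.2 The upper bound of Theorem 1

For an unbiased watermark, (9) also holds under $\tilde{\mathrm P}$. Since $|Y_w|\le1$, Cauchy–Schwarz gives
$$
\tilde{\mathrm E}[M_wY_w]\le\min\Big\{2\varphi_w,\ \sqrt{\varphi_w\,\tilde{\mathrm E}[Y_w^2]}\Big\}.
$$
The grams outside $R$ contribute at most $2\Phi(\rho)$ to (11). By (12) and Cauchy–Schwarz, those in $R$ contribute at most $\min\{2F,\sqrt{\varepsilon F/2}\}$. ∎

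### A.3 Proof of Proposition 3

Let $f(Z,X)$ take values in $[0,1]$, where $Z$ is an $s$-bit observer. Let $\mathrm E_0$ denote expectation when $X\sim\mathrm P$ is independent of the key and $Z$. The variational formula for KL divergence gives
$$
\tilde{\mathrm E}[f]\le D_s+\log\mathrm E_0[e^f]\le D_s+(e-1)\,\mathrm E_0[f]. \tag{13}
$$

For (i), put $a_w=1$ if $\varphi_w\le\rho^2$, and $a_w=\rho/\sqrt{\varphi_w}$ otherwise. In the first case use $|M_wY_w|\le|M_w|$. In the second use $|M_wY_w|\le a_wM_w^2/2+Y_w^2/(2a_w)$. With $K=\sum_wa_w|M_w|$, this gives
$$
\sum_{w\notin R}\tilde{\mathrm E}[M_wY_w]\le\tilde{\mathrm E}[K]+\Phi(\rho)/4 .
$$
We have $0\le K\le2T$ and $\mathrm E[K]=2\Phi(\rho)$. Applying (13) to $K/(2T)$, with a zero-bit observer, yields $\tilde{\mathrm E}[K]\le2TD_0+2(e-1)\Phi(\rho)$. The grams in $R$ contribute at most $\sqrt{2T\cdot\varepsilon/2}$, by (9), (12) and Cauchy–Schwarz. Adding these bounds proves (i).

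For (ii), replace $M_w$ by the indicator that the detector scores $w$. Then (10) holds with $S_0=0$, so (11) needs no causality. The relations (9) hold as upper bounds with $\pi_w$ in place of $\varphi_w$, and only upper bounds were used. ∎

### A.4 Proof of Proposition 5

The observer will imitate the detector by importance sampling. Let $W_+=\{w:\varphi_w>1/s\}$. Split $\Phi(s^{-1/2})=\Phi_-+\Phi_+$, where
$$
\Phi_-=\sum_{w\notin W_+}\varphi_w,\qquad\Phi_+=s^{-1/2}\sum_{w\in W_+}\sqrt{\varphi_w}.
$$
Independently of everything else, draw $w_1,\dots,w_s$ independently from $W_+$, with probabilities $q_w\propto\sqrt{\varphi_w}$. Define
$$
S_+=\sum_{w\in W_+}(g_w-\gamma)M_w,\qquad
\hat S=\frac1s\sum_{i=1}^s\frac{(g_{w_i}-\gamma)M_{w_i}}{q_{w_i}},\qquad
U=\frac1s\sum_{w\in W_+}\frac{M_w^2}{q_w}.
$$
All three are set to zero if $W_+$ is empty. Given the key and the text, $\hat S$ has mean $S_+$ and variance at most $U$. Also $\mathrm E[U]=\Phi_+^2$ and $\mathrm E_0[S_+^2]\le T/4$. With $A=\sqrt U+\sum_{w\notin W_+}|M_w|$, it follows that
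$$
\mathrm E_0|\hat S|\le\Phi_++\sqrt T/2,\qquad\mathrm E[A]\le\Phi_++2\Phi_-.
$$

The function $\psi(u)=\min\{1,u/\lambda\}$ is increasing, concave and subadditive on $[0,\infty)$. By (10), and Jensen's inequality over the sampled grams,
$$
\tilde{\mathrm P}[|S|\ge\lambda]\le\frac{\tilde{\mathrm E}|S_0|}{\lambda}+\tilde{\mathrm E}[\psi(|\hat S|)]+\tilde{\mathrm E}[\psi(A)].
$$
For each fixed sample, $\hat S$ depends only on the text and at most $s$ colours. So (13) applies to the last two terms. Using $e-1\le2$ and $\tilde{\mathrm E}|S_0|\le\sqrt T/2$ gives the claim. ∎

## B. Derivation of the data-processing inequality

In this appendix $\mu$ is the standard Gaussian measure on $\mathbb R^W$, $\|\cdot\|$ is the $L^2$ norm, and $C$ denotes constants that depend only on $\theta$. We use two published inequalities.

- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $R$ of degree $j$ in standard Gaussians satisfies $\|R\|_{L^q}\le(q-1)^{j/2}\|R\|$ for $q\ge2$.
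- **The transport inequality** (Talagrand, 1996). Every law $\nu$ has a coupling $(u,u')$ with $\mu$ such that $\mathbb E|u-u'|^2\le2\,\mathrm{KL}(\nu\|\mu)$.

### B.1 Intuitive argument

Learning $s$ bits displaces the key by a squared distance of order $s$. A reader notices a displacement of coordinate $w$ in proportion to $\delta_w^2$ times the probability that it reads $w$. This suggests the bound $\rho^2s$.

However, the relevant probability is the one under the *actual* key, and a key might funnel the reader towards a few coordinates. We must show that such keys are exponentially rare. After smoothing, a set of keys of measure $e^{-k}$ behaves like a polynomial of degree $k$, and a reader of small load learns little about polynomials of low degree.

### B.2 Polynomials of low degree

Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^W$. For $H\in L^2(\mu)$, let $H_j$ be its projection on the span of the $h_\alpha$ with $|\alpha|=j$.

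Consider a reader of a standard Gaussian vector $y$, with strengths $d_w\in[0,1]$. Given $\tau$, the uninspected coordinates of $x$ remain independent standard Gaussians. So the coordinates of $y$ are conditionally independent, with law $N(d_wx_w,1-d_w^2)$ on $J$ and $N(0,1)$ elsewhere. Take $y'\sim\mu$ independent of $\tau$, and put
$$
y^\circ_w=\begin{cases}d_wx_w+\sqrt{1-d_w^2}\;y'_w,&w\in J,\\ y'_w,&w\notin J.\end{cases}
$$
Then $(y^\circ,\tau)$ has the same law as $(y,\tau)$.

**Lemma 6.** *If the load is at most $\sigma^2$ and $j\ge1$, then*
$$
\|H_j(y^\circ)-H_j(y')\|^2\le2j\sigma^2\|H_j\|^2,\qquad
\big\|\mathbb E[H_j(y)\mid\tau]\big\|^2\le j\sigma^2\|H_j\|^2 .
$$

*Proof.* Write $H_j=\sum_{|\alpha|=j}\hat H_\alpha h_\alpha$ and $b_\alpha=\prod_{w\in J}(1-d_w^2)^{\alpha_w/2}$. Fix $\tau$. As a polynomial in $y'$, the function $H_j(y^\circ)$ equals $\sum_\alpha\hat H_\alpha b_\alpha h_\alpha(y')$ plus terms of degree less than $j$. Moreover,
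$$
b_\alpha\ge b_\alpha^2\ge1-\sum_{w\in J}\alpha_wd_w^2,\qquad\text{so}\qquad
\mathbb E[b_\alpha]\ge\mathbb E[b_\alpha^2]\ge1-j\sigma^2 .
$$
By orthogonality, $\mathbb E[H_j(y^\circ)H_j(y')]=\sum_\alpha\hat H_\alpha^2\,\mathbb E[b_\alpha]$. Both $y^\circ$ and $y'$ have law $\mu$, which gives the first inequality. Parseval's identity in $y'$ gives
$$
\mathbb E[H_j(y^\circ)\mid\tau]^2+\sum_\alpha\hat H_\alpha^2b_\alpha^2\le\mathbb E[H_j(y^\circ)^2\mid\tau].
$$
Taking expectations gives the second. ∎

For the reader of Theorem 4, we add the noise in two stages. With $\zeta$ and $\eta'$ independent standard Gaussian vectors, set
$$
y=\theta\xi+\sqrt{1-\theta^2}\,\zeta,\qquad
x_w=\frac{\delta_w}{\theta}\,y_w+\sqrt{1-\delta_w^2/\theta^2}\;\eta'_w .
$$
The joint law of $(\xi,x)$ is unchanged. The algorithm is now a reader of $y$ with $\sigma=\rho/\theta$, and $\xi$ is independent of $\tau$ given $y$.

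*Proof of Theorem 4(a).* If $H$ has mean zero, then $\mathbb E[H(\xi)\mid y]=\sum_{j\ge1}\theta^jH_j(y)$. By Lemma 6 and Cauchy–Schwarz,
$$
\big\|\mathbb E[H(\xi)\mid\tau]\big\|\le\rho\sum_{j\ge1}\sqrt j\,\theta^{j-1}\|H_j\|\le\frac{\rho}{1-\theta^2}\|H\|.
$$
On mean-zero functions, the adjoint map $f\mapsto\mathbb E[f\mid\xi]$ has the same operator norm. ∎

### B.3 Exponential tails over keys

**Lemma 7.** *There is $C_1=C_1(\theta)$ such that, for every event $E$ determined by $\tau$ and every $k\ge1$,*
$$
\mu\Big\{\xi:\ \sqrt{\Pr[E\mid\xi]}>\sqrt{\Pr[E]}+C_1\rho k\Big\}\le e^{-k}.
$$

*Proof.* It suffices to show that every measurable set $B$ of keys with $\mu(B)>e^{-k}$ satisfies
$$
\sqrt{\Pr[E\mid\xi\in B]}\le\sqrt{\Pr[E]}+C_1\rho k. \tag{14}
$$
Indeed, the set in the lemma would otherwise violate (14).

Let $b(y)=\Pr[\xi\in B\mid y]\in(0,1]$, and put $\ell=2+\log(1/b)$ and $H=\sqrt b$. Given $y$, the key has the law of $\theta y+\sqrt{1-\theta^2}\,G$ with $G\sim\mu$. Differentiating the Gaussian density gives
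$$
\nabla^jb(y)=\Big(\frac{\theta}{\sqrt{1-\theta^2}}\Big)^j\,
\mathbb E\Big[\mathbf 1_B\big(\theta y+\sqrt{1-\theta^2}\,G\big)\,\mathrm{He}_j(G)\Big],
$$
where $\mathrm{He}_j$ is the Hermite tensor of order $j$. For a symmetric tensor $A$ of Euclidean norm one, the polynomial $\langle A,\mathrm{He}_j(G)\rangle$ has $L^2$ norm $\sqrt{j!}$. Apply Hölder's inequality and hypercontractivity with $q=\ell(y)$, and note that $b^{1-1/\ell}\le eb$. In Euclidean norm, this gives
$$
|\nabla^jb|\le C\,b\,\ell^{j/2},\qquad j=1,2,3.
$$

By the chain rule, $\nabla^jH$ is a fixed linear combination of tensors $b^{1/2-r}\,\nabla^{j_1}b\otimes\dots\otimes\nabla^{j_r}b$, with $j_1+\dots+j_r=j$ and permuted indices. Hence $|\nabla^jH|^2\le C\,b\,\ell^j$, and in particular these derivatives are bounded. For $j\le3$, the function $u\mapsto u\,(2+\log(1/u))^j$ is concave on $(0,1]$. Since $\mathbb E[b]=\mu(B)>e^{-k}$, Jensen's inequality yields
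$$
\sum_i i(i-1)\cdots(i-j+1)\,\|H_i\|^2=\mathbb E|\nabla^jH|^2\le C\,k^j\mu(B),\qquad j=1,2,3.
$$
Together these three bounds give $\sum_ii(k+i)^2\|H_i\|^2\le Ck^3\mu(B)$. By Lemma 6, Cauchy–Schwarz and $\sum_{i\ge1}(k+i)^{-2}\le1/k$,
$$
\|H(y^\circ)-H(y')\|\le\frac{\sqrt2\,\rho}{\theta}\sum_{i\ge1}\sqrt i\,\|H_i\|\le C_1\rho k\sqrt{\mu(B)}. \tag{15}
$$

Finally, $\|\mathbf 1_EH(y^\circ)\|^2=\mathbb E[\mathbf 1_Eb(y)]=\Pr[E,\ \xi\in B]$. Since $y'$ is independent of $\tau$, we also have $\|\mathbf 1_EH(y')\|^2=\Pr[E]\,\mu(B)$. The triangle inequality and (15) give (14). ∎

### B.4 Formal proof of Theorem 4(b)

If $\rho>1$, the claim follows from $I(Z;\tau)\le s$. So assume $\rho\le1$. Let $Q_u$ be the law of $\tau$ given $\xi=u$, and let $Q=\int Q_u\,d\mu(u)$. Put $r_w(u)=Q_u[w\in J]$ and $r_w=Q[w\in J]$.

*Step 1: most keys have small load.* Partition $W$ into groups as follows. Each $w$ with $r_w\ge\rho^2$ forms its own group. The other coordinates are packed greedily into groups with $\sum r_w\le2\rho^2$, so that all but at most one of them have $\sum r_w\ge\rho^2$. Since $\sum_wr_w\le m$, there are at most $N=1+m/\rho^2$ groups.

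Let $k=1+\log(N/\rho^4)$, so that $k\le C\log(e+m/\rho^2)$. For each group, apply Lemma 7 to the event $E$ that $J$ meets the group. For every $w$ in the group, $r_w(u)\le Q_u[E]$ and $\delta_w^2Q[E]\le2\rho^2$. Therefore, outside a set $B$ of keys of measure $\beta\le Ne^{-k}\le\rho^4$,
$$
\max_w\ \delta_w^2\,r_w(u)\le\Lambda:=4\rho^2+2C_1^2\rho^2k^2 .
$$

*Step 2: transport.* Under the key $u$, a newly inspected coordinate $w$ has conditional law $N(\delta_wu_w,1-\delta_w^2)$. The rule that selects the next coordinate is the same under every key. So for $u\notin B$ and *any* $u'$, the chain rule gives
$$
\mathrm{KL}(Q_u\|Q_{u'})=\sum_wr_w(u)\,\frac{\delta_w^2(u_w-u'_w)^2}{2(1-\delta_w^2)}\le\frac{\Lambda\,|u-u'|^2}{2(1-\theta^2)} .
$$
Let $\nu$ be a law on keys with $\nu(B)=0$, and couple it with $\mu$ by the transport inequality. Joint convexity of KL divergence gives
$$
\mathrm{KL}\Big(\int Q_u\,d\nu(u)\,\Big\|\,Q\Big)\le\frac{\Lambda}{1-\theta^2}\,\mathrm{KL}(\nu\|\mu). \tag{16}
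$$

*Step 3: averaging over the observer.* Let $Z'=(Z,\mathbf 1_B(\xi))$. Then
$$
I(Z;\tau)\le I(Z';\tau)=\sum_{z'}\Pr[Z'=z']\;\mathrm{KL}\big(\mathrm{law}(\tau\mid Z'=z')\,\big\|\,Q\big).
$$
Conditioning on an event of probability $a$ changes any law by KL divergence at most $\log(1/a)$.

For the values $z'$ with $\xi\notin B$, apply this fact to the key and then use (16). This is allowed because $Z'$ is independent of $\tau$ given $\xi$. The entropy of $Z'$ is at most $(s+1)\log2\le2s$, so these values contribute at most $2s\Lambda/(1-\theta^2)$.

For the values with $\xi\in B$, apply the fact directly to $\tau$. They contribute at most $\beta\log(2^s/\beta)\le\beta s+\sqrt\beta\le2\rho^2s$. The total is at most $C\rho^2k^2s$. ∎

### B.5 A logarithm is necessary

Take $\delta_w=\theta=2^{-1/2}$ and a large integer $k$. Divide the key into $\lceil\Pr[\xi_w>10]^{-k}\rceil$ blocks of $k$ coordinates. In each block the reader starts at a uniform coordinate and proceeds cyclically. It stops when the block is exhausted or the average of the values read in that block falls below $1$.

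The expected number of reads per block is at most $\sum_{j\ge0}e^{-j/2}<3$. By symmetry we may take $\rho^2=2/k$. With $m=|W|$, we have $\log(e+m/\rho^2)=\Theta(k)$.

Let $Z$ name a block whose key entries all exceed $10$, if there is one, and the first block otherwise. This takes $s=\Theta(k)$ bits. Such a block exists with probability at least $1-1/e$. In that case, Gaussian tail bounds show that it is read completely, with average at least $1$, with probability above $0.9$. For a transcript independent of $Z$, the same event has probability at most $e^{-k/2}$. Hence
$$
I(Z;\tau)\ge k/4-\log2,
$$
whereas $\rho^2s=O(1)$. The squared logarithm in Theorem 4(b) therefore cannot be replaced by anything of smaller order than a single logarithm.

## C. Analysis of the ISF watermark

### C.1 Proof of Theorem 2 and of the lower bound of Theorem 1

Consider first the two-candidate sampler with arbitrary strengths $\delta_w^2\le1/2$. It is causal by construction. At a fresh position, given the prefix, the values $x_{(c_t,v)}$ are independent standard Gaussians. Each of two distinct candidates therefore wins with probability $1/2$, and the sampler is unbiased.

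*Test quality.* For distinct grams $w,w'$ of the current context, $\xi_w$ and $(x_w-x_{w'})/\sqrt2$ are standard Gaussians with correlation $\delta_w/\sqrt2\le1/2$. The derivative of a bivariate normal quadrant probability with respect to the correlation equals the density at the corner (Plackett, 1954). Hence $\Pr[x_w>x_{w'},\,g_w=1]=\gamma/2+\kappa(\delta_w)$, where
$$
\kappa(\delta)=\int_0^{\delta/\sqrt2}\frac{\exp\!\big(-z_\gamma^2/(2(1-r^2))\big)}{2\pi\sqrt{1-r^2}}\,dr\ \ge\ a_\gamma\delta. \tag{17}
$$
At a fresh position, with $w=(c_t,v)$, it follows that
$$
\tilde{\mathrm P}[V_t=v,\ g_w=1\mid V_{:t}]=\gamma\,p_t(v)+2p_t(v)\big(1-p_t(v)\big)\kappa(\delta_w).
$$
The likelihood of a complete text factorizes over its distinct contexts, which proves (8). Since the prefix has its unwatermarked law, summation gives
$$
\Delta N_g=2\sum_w\varphi_w\kappa(\delta_w)\ge2a_\gamma\sum_w\varphi_w\delta_w. \tag{18}
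$$
The strengths (4) satisfy $\delta_w\ge\rho/(2\max\{\rho,\sqrt{\varphi_w}\})$. So $\Delta N_g\ge a_\gamma\Phi(\rho)$.

*Text quality.* The sampler is a reader with $m=2T$, and $X$ is a function of its transcript. It inspects $(c,v)$ exactly when $c$ is the context of a fresh position and exactly one candidate equals $v$. By unbiasedness,
$$
\Pr[w\in J]=2\varphi_w .
$$
With the strengths (4), the load is at most $\rho^2$. Theorem 4 with $\theta^2=1/2$, together with $D_0=0$, gives (6) and (7). This proves Theorem 2.

*The frontier.* Take $\rho=a\sqrt{\varepsilon/s}/L$ with $a\in(0,1)$. Since $L\ge1$,
$$
\log(e+T/\rho^2)\le L+\log(L^2/a^2)\le L\,\big(3+2\log(1/a)\big).
$$
By (6), $D_s\le Ca^2(3+2\log(1/a))^2\,\varepsilon$. This is at most $\varepsilon$ for a small absolute constant $a$. Because $\Phi(au)\ge a\Phi(u)$,
$$
\Delta^*(\varepsilon,s)\ge a\,a_\gamma\,\Phi\big(\sqrt{\varepsilon/(sL^2)}\big).
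$$

For the second term of $\Psi$ we may assume $F>0$. Use the constant strength $\delta^2=\min\{1/2,\ \varepsilon/(2F)\}$. Given $\tau$, the key has independent Gaussian coordinates, with variance $1-\delta^2$ on $J$ and variance $1$ elsewhere. Therefore
$$
D_s\le I(\xi;\tau)=-\tfrac12\,\mathbb E|J|\,\log(1-\delta^2)\le2F\delta^2\le\varepsilon .
$$
By (18), this watermark has $\Delta N_g\ge a_\gamma\min\{F,\sqrt{\varepsilon F}\}$. The better of the two watermarks gives the lower bound of Theorem 1 with $c_0=a/2$. ∎

### C.2 Estimating the strengths

Let $\rho\le1$ and $\beta\in(0,1)$. Estimate $\varphi_w$ by averaging the sum in (3) over
$$
n\ge8\rho^{-2}\log\big(T/(\beta\rho^2)\big)
$$
independent unwatermarked texts. Replace estimates below $\rho^2/2$ by zero, and insert the results in (4). The table then has at most $2T/\rho^2$ nonzero entries. The watermark is unbiased for every corpus.

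At most $T/\rho^2$ grams have $\varphi_w>\rho^2$. By the Chernoff bound, each of them is underestimated by more than a factor of two with probability at most $e^{-n\rho^2/8}$. All other grams have $\delta_w^2\cdot2\varphi_w\le\rho^2$ whatever their estimates. So with probability at least $1-\beta$ the load is at most $2\rho^2$, and (6) and (7) hold with doubled constants.

Finally, (4) is convex and decreasing in the frequency. By Jensen's inequality and (18), the bound $\Delta N_g\ge a_\gamma\Phi(\rho)$ continues to hold on average over the corpus.
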